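# Consumption Smoothing, the Turnpike Property and the Size of Optimal Cycles in the Aggregative Model of Intertemporal Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the role of the welfare function in the concave model of optimal growth with one capital good and free disposal. Making the welfare function more concave cannot create optimal period-two cycles where there were none. If capital is essential and investment is costly, it cannot destroy the turnpike property either. When fluctuations do persist, their size is bounded independently of the technology. For isoelastic welfare with curvature $\eta\ge1/2$, and a discount factor $\delta\ge(\sqrt5-1)/2$, every optimal consumption path satisfies $\limsup c_t\le\delta^{-1/\eta}\liminf c_t$. The bound covers chaotic paths and is attained. Both the comparison and the bound fail with two capital goods.

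*JEL Classification Numbers:* C61, D90, E32, O41.

*Key Words:* turnpike property, consumption smoothing, amplitude of cycles, bifurcation.

## 1 Introduction

This paper determines how the desire to smooth consumption affects the *existence* and the *size* of persistent optimal fluctuations in the aggregative model. The optimization problem is:

$$\text{Maximize }\sum_{t=0}^\infty\delta^t w\big(v(x_t,x_{t+1})\big)\quad\text{subject to }(x_t,x_{t+1})\in\Omega,\ \ x_0=x. \tag{1.1}$$

Here $v(x,z)$ is the consumption obtainable when the capital stock moves from $x$ to $z$, and $w$ is the welfare function. Two-sector models have this form.

Mitra (2002) characterized the turnpike property by the uniqueness of the stationary optimal stock together with the absence of period-two cycles. In his last section, he took $w(c)=c^{1-\eta}$ and obtained cycles for small $\eta$, under a capital-intensity condition. We ask what happens as $\eta$ is raised. Can cycles disappear and then return? How large can they be while they last?

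Our answers are as follows.

1. **They cannot return.** If a model has no period-two cycle, then neither has the model with the same technology and a more concave welfare function (Proposition 1). If capital is essential and investment is costly, the turnpike property is preserved as well (Theorem 1). The technology need not be differentiable, and no restriction is placed on capital intensities.

2. **They are small.** If $w$ is strictly concave, marginal utility varies by a factor of at most $1/\delta$ along a period-two cycle. Under a joint restriction on $w$ and $\delta$, the same bound holds in the long run along *every* non-convergent optimal consumption path (Theorem 2). The restriction is met by isoelastic welfare with $\eta\ge1/2$ and $\delta\ge(\sqrt5-1)/2$, and the bound is attained. With $\delta=0.99$ and $\eta=2$, no technology in our class sustains consumption fluctuations of more than $0.51$ percent from trough to peak.

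3. **There is a single bifurcation point.** Suppose, under the assumptions of Theorem 1, that the technology is $\delta$-productive and has a unique positive stationary optimal stock, which is interior and near which $v$ is smooth and regular. Then, at any given discount factor, there is a finite $\eta^*$ such that the turnpike property holds above $\eta^*$ and fails below it (Theorem 3).

The influence of curvature on *local* stability is familiar; see Benhabib and Nishimura (1985) and Ghiglino and Venditti (2008). It does not settle the first question, since a locally stable stationary stock can coexist with a stable cycle (Mitra 2002, Section 9.2). Mitra and Nishimura (2001) obtain a global bifurcation diagram in the discount factor, under conditions that exclude history dependence and reversion to stability. For changes in curvature, we find that reversion is impossible. This is not because smoothing always simplifies the dynamics: in Section 7 it turns a model with periods at most two into a chaotic one.

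As to the second question, Sorger (1992), Mitra (1996, 1998) and Nishimura and Yano (1996) derived technology-free restrictions on the discount factor from the *type* of optimal dynamics. Patience does not, however, exclude period-two cycles (Venditti 2019), or even chaos (Mitra and Sorger 1999). The neighborhood turnpike theorem of McKenzie (1982) makes fluctuations small for a *given* technology as $\delta\to1$. We know of no earlier sharp bound on their size that holds for all technologies at a given discount factor.

Sections 2 and 3 contain the preliminaries. Sections 4, 5 and 6 establish the three results, and Section 7 shows their limits.

## 2 Preliminaries

### 2.1 Dynamical Systems

Let $X=[0,1]$, let $J$ be either $X$ or $(0,1]$, and let $h:J\to J$ be continuous. A *reversal* is a pair $y<z$ with $h(y)\ge z$ and $h(z)\le y$. A *turbulent triple* consists of points $r_1<r_2<r_3$ such that either

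$$h(r_1)\le r_1,\ h(r_2)\ge r_3,\ h(r_3)\le r_1,\qquad\text{or}\qquad h(r_1)\ge r_3,\ h(r_2)\le r_1,\ h(r_3)\ge r_3 .$$

The following facts are essentially classical (Coppel 1955; Block and Coppel 1992). We give proofs because $J$ need not be compact.

**Lemma 1** *(i) If $h$ has a reversal, it has a period-two cycle.*

*(ii) Suppose $h$ has no turbulent triple, and the trajectory $x_t=h^t(x)$ satisfies $a\equiv\liminf x_t<b\equiv\limsup x_t$. Then $a\in J$, and the trajectory has limit points $y<z$ with $h(y)=b$ and $h(z)=a$.*

*(iii) If $h$ has no period-two cycle, every trajectory converges in $X$.*

**Proof.** (i) Given a reversal $(y,z)$, choose $s\in[y,z)$ with $h(s)=z$. Then $h^2(s)\le s<h(s)$.

If $h$ has a fixed point below $s$, let $k$ be the largest, and choose $r\in(k,s)$ with $h(r)=s$. Then $h^2(r)>r$. If it has none, then $h(x)>x$ for all $x\le s$. Put $r=\min_{[s,1]}h\le s$. Then $h^2(r)\ge r$, whether or not $h(r)\le s$. In both cases $[r,s]$ contains a fixed point of $h^2$ and none of $h$.

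(ii) Call $x_t$ *rising* if $x_{t+1}>x_t$, and *falling* otherwise. No term is a fixed point, and both kinds occur infinitely often. We claim that every rising term lies below every falling term.

Suppose $x_i$ is rising, $x_j$ is falling, and $x_j<x_i$. Assume $i<j$; the other case is its mirror image. Let $r_1\in(x_j,x_i)$ be the largest fixed point below $x_i$, so that $h(x)>x$ on $(r_1,x_i]$. Let $n>i$ be the first date with $x_n\le r_1$, and put $r_3=x_{n-1}$. Then $r_3>x_i$. Let $m\ge i$ be the first date with $x_{m+1}\ge r_3$, and put $r_2=x_m\in(r_1,r_3)$. This is a turbulent triple, which proves the claim.

Let $\sigma\in J$ be the supremum of the rising terms. The number $a$ is a limit of successors of falling terms. Hence there is a limit point $z\ge\sigma$ with $h(z)=a$, and so $a\in J$. Likewise there is a limit point $y\in[a,\sigma]$ with $h(y)=b$. Since $a\ne b$, we have $y<z$.

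(iii) A turbulent triple contains a reversal, and the pair in (ii) is one. Now apply (i). ■

### 2.2 The Model

We take $0<\delta<1$, write $u=w\circ v$, and maintain three assumptions.

**(A.1)** $\Omega\subset X\times X$ is compact and convex, and contains $(x,x)$ for all $x\in X$. If $(x,z)\in\Omega$, $x\le x'\le1$ and $0\le z'\le z$, then $(x',z')\in\Omega$.

**(A.2)** $v:\Omega\to\mathbb R_+$ is continuous, concave, non-decreasing in $x$ and non-increasing in $z$. Also, $v(x,x)>0$ for $0<x<1$.

**(A.3)** $w$ is concave and $C^1$ on $(0,\infty)$, with $w'>0$. If $v(x,z)\ne v(x,z')$, then $u(x,\frac{z+z'}2)>\frac12u(x,z)+\frac12u(x,z')$.

The values $w(0)\ge-\infty$ and $w'(0)\le\infty$ are defined as limits. The last part of (A.3) is automatic if $w$ is strictly concave. Taking $w$ linear gives the reduced-form model of Mitra (2002). We write $w_\eta$ for an isoelastic function, with $w_\eta'(c)=c^{-\eta}$ and $\eta>0$.

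Statements about the turnpike property will also use:

**(A.4)** $v(0,0)=0$, and $v(x,z)$ is strictly decreasing in $z$ for each $x>0$.

### 2.3 Value and Policy Functions

By standard arguments, optimal paths exist, and the value function $V$ is concave, non-decreasing and upper semicontinuous. The set $J=\{V>-\infty\}$ is $X$ or $(0,1]$, and $V$ is continuous on $J$. We have $u(x,z)+\delta V(z)\le V(x)$ on $\Omega$, with equality when $z$ is an optimal successor of $x$.

By (A.3), all optimal successors of $x\in J$ yield the same consumption, $c(x)$, and therefore the same value of $V$. Let $h(x)\in J$ be the smallest of them. Under (A.4), it is the only one when $x>0$.

Let $\bar x$ be the smallest maximizer of $V$. Then $V$ is strictly increasing on $[0,\bar x]$, and free disposal gives $h\le\bar x$. If $x_n\to x\in J$, any limit point of $h(x_n)$ is an optimal successor of $x$ lying in $[0,\bar x]$, so it equals $h(x)$. Thus $h$ and $c$ are continuous on $J$.

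If $x'\ge x$ and $V(x')=V(x)$, then $h(x)$ is an optimal successor of $x'$, and $c(x')=c(x)$. By induction, *every* optimal path from $x\in J$ has the consumption sequence $c_t=c(h^t(x))$. Finally,

$$w(c(x))=V(x)-\delta V(h(x)), \tag{2.1}$$

so that

$$y<z\ \text{ and }\ h(y)>h(z)\quad\text{imply}\quad c(y)<c(z). \tag{2.2}$$

By (2.2) and Lemma 1, all optimal consumption paths from positive stocks converge if and only if $h$ has no period-two cycle. The turnpike property is:

**Condition TP:** There is $k\in(0,1)$ such that $h^t(x)\to k$ for every $x\in(0,1]$.

## 3 Basic Properties of Optimal Paths

### 3.1 Mixing Two Optimal Transitions

For $y,z\in J$ and $\theta\in[0,1]$, concavity of $v$ and the Bellman inequality give

$$w\big((1-\theta)c(y)+\theta c(z)\big)+\delta V\big((1-\theta)h(y)+\theta h(z)\big)\le V\big((1-\theta)y+\theta z\big), \tag{3.1}$$

with equality at $\theta=0$ and $\theta=1$. Without its first term, this is the kind of inequality that underlies the discount factor restrictions cited above. Our bound comes from keeping that term.

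**Lemma 2** *Let $a\le y<z\le b$ be points of $J$ with $h(y)=b$ and $h(z)=a$. Put*

$$A=z-y,\quad B=b-a,\quad \Delta=c(z)-c(y),\quad p=V'_+(a),\quad q=V'_-(b).$$

*Then $\Delta>0$, $0\le q\le p<\infty$, and*

$$w'(c(z))\,\Delta\ge qA+\delta pB,\qquad w'(c(y))\,\Delta\le pA+\delta qB. \tag{3.2}$$

**Proof.** By (2.2), $\Delta>0$, so $w'(c(z))$ is finite. Differentiating (3.1) from the left at $\theta=1$ gives $w'(c(z))\Delta\ge V'_-(z)A+\delta pB$. In particular, $p<\infty$. Differentiating from the right at $\theta=0$ gives $w'(c(y))\Delta\le V'_+(y)A+\delta qB$. It remains to note that $V'_-(z)\ge q$ and $V'_+(y)\le p$. ■

The next lemma is a weak version of known restrictions on turbulent policies (see Mitra 1998), adapted to our assumptions.

**Lemma 3** *If $w$ is strictly concave and $\delta>1/2$, then $h$ has no turbulent triple.*

**Proof.** For $y<z$ in $J$, put $D[y,z]=(z-y)(V'_+(y)-V'_-(z))$. This is non-negative, finite when $y>0$, and monotone under inclusion of intervals.

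Subtract from each of the three terms of (3.1) its chord in $\theta$. We obtain non-negative concave functions, vanishing at $0$ and $1$, which still satisfy (3.1). Comparing their slopes at the end-points gives $D[y,z]\ge\delta D(I)$, where $I$ is the interval with end-points $h(y)$ and $h(z)$. Moreover, if $D[y,z]=0$, all three functions vanish, and so $c(y)=c(z)$.

For a turbulent triple, both $D[r_1,r_2]$ and $D[r_2,r_3]$ are therefore at least $\delta D[r_1,r_3]$. Since $r_2>0$, all three numbers are finite. By concavity of $V$,

$$D[r_1,r_3]\ge D[r_1,r_2]+D[r_2,r_3]\ge2\delta D[r_1,r_3].$$

So all three vanish, and $c(r_1)=c(r_2)=c(r_3)$. This contradicts (2.2). ■

### 3.2 The Direction of Motion

The following lemmas extend to non-stationary stocks the familiar description of a stationary optimal stock as a discounted golden rule (Khan and Mitra 1986).

**Lemma 4** *For each $x\in J$ there is a number $d$, of the same sign as $h(x)-x$, such that $(x+\delta d,x+d)\in\Omega$ and $u(x+\delta d,x+d)\ge(1-\delta)V(x)$.*

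**Proof.** The function $s\mapsto(1-\delta)x+\delta h(s)-s$ is non-negative at $s=(1-\delta)x$, is non-positive at $s=1$, and has the sign of $h(x)-x$ at $s=x$. So it has a zero $s$ such that $s-x$ has that sign. Put $d=h(s)-x$, so that $s=x+\delta d$. Concavity of $V$ gives $u(s,h(s))=V(s)-\delta V(h(s))\ge(1-\delta)V(x)$. ■

**Lemma 5** *Assume (A.4), and let $x>0$. Then $h(x)>x$ if and only if $v(x+\delta d,x+d)>v(x,x)$ for some feasible $d>0$. Similarly, $h(x)<x$ if and only if this holds for some feasible $d<0$. In particular, the sign of $h(x)-x$ does not depend on $w$.*

**Proof.** If $h(x)\ne x$, uniqueness of the optimal successor gives $u(x,x)<(1-\delta)V(x)$. Lemma 4 then provides an improving $d$ of the right sign, and concavity excludes one of the opposite sign.

If $h(x)=x$, the concave function $d\mapsto u(x+\delta d,x+d)$ is bounded above by $V(x+\delta d)-\delta V(x+d)$, with equality at $d=0$. The one-sided derivatives of this upper bound vanish at $0$. So no $d$ is improving. ■

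## 4 A Comparison of Welfare Functions

Say that $\tilde w$ is *more concave* than $w$ if $\tilde w=\phi\circ w$, where $\phi$ is concave and strictly increasing. Both welfare functions are to satisfy (A.3), and $(\Omega,v,\delta)$ is held fixed. Objects associated with $\tilde w$ carry a tilde. Note that $w(0)=-\infty$ implies $\tilde w(0)=-\infty$.

### 4.1 Period-Two Cycles

**Proposition 1** *Let $\tilde w$ be more concave than $w$. If $\tilde h$ has a period-two cycle, then so has $h$.*

**Proof.** Let $x<y$ be the cycle of $\tilde h$. Then $v(x,y)<v(y,x)$, and both $\tilde u$ and $u$ are finite at these two transitions. In particular $[x,y]\subset J$.

*Step 1: the cycle is optimal for $w$ among paths confined to $[x,y]$.* The square $S=[x,y]^2$ lies in $\Omega$. On $S$, the function $u$ is smallest at $(x,y)$ and largest at $(y,x)$. Let $\kappa u+\kappa_0$, with $\kappa>0$, be the chord of $\phi$ between these two values. Then

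$$\kappa u(s,s')+\kappa_0\le\tilde u(s,s')\le\tilde V(s)-\delta\tilde V(s')\quad\text{on }S,$$

with equality at $(x,y)$ and $(y,x)$. Putting $W=[\tilde V-\kappa_0/(1-\delta)]/\kappa$, we get

$$u(s,s')\le W(s)-\delta W(s')\quad\text{on }S,\ \text{ with equality at }(x,y)\text{ and }(y,x). \tag{4.1}$$

The numbers $p=W'_+(x)$ and $q=W'_-(y)$ are finite, by Lemma 2 applied to $\tilde h$. Take directional derivatives in (4.1) at the two corners, and use the concavity of $u$. For all $(s,s')\in S$ we obtain

$$\begin{aligned}u(s,s')&\le u(x,y)+p(s-x)-\delta q(s'-y),\\ u(s,s')&\le u(y,x)+q(s-y)-\delta p(s'-x).\end{aligned} \tag{4.2}$$

Define the non-negative losses

$$\lambda_1=V(x)-\delta V(y)-u(x,y),\qquad\lambda_2=V(y)-\delta V(x)-u(y,x).$$

If both vanish, the cycle is optimal for $w$. Its consumption does not converge, so $h$ has a period-two cycle. We may therefore assume $\lambda_1+\lambda_2>0$. Since $W(x)$ and $W(y)$ are the values of the cycle under $w$, this gives $V(x)>W(x)$ and $V(y)>W(y)$.

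*Step 2: $h(x)>x$ and $h(y)<y$.* Put $d=(y-x)/(1+\delta)>0$. The point $(x+\delta d,x+d)$ is the average of $(x,y)$ and $(y,x)$, with weights proportional to $1$ and $\delta$. Hence

$$u(x+\delta d,x+d)\ge(1-\delta)W(x).$$

If $h(x)\le x$, Lemma 4 gives $d'\le0$ with $u(x+\delta d',x+d')>(1-\delta)W(x)$. Concavity then yields $u(x,x)>(1-\delta)W(x)$, contrary to (4.1). The argument for $y$ is the same, using the point $(y-\delta d,y-d)$.

*Step 3: $h$ has a reversal.* On $[x,y]$, define the continuous concave functions

$$\alpha(s)=V(s)-V(x)-p(s-x),\qquad\beta(s)=V(s)-V(y)-q(s-y).$$

Whenever both $s$ and $h(s)$ lie in $[x,y]$, (2.1) and (4.2) give

$$\alpha(s)\le\delta\beta(h(s))-\lambda_1,\qquad\beta(s)\le\delta\alpha(h(s))-\lambda_2. \tag{4.3}$$

By Step 2, $h$ has a fixed point $k\in(x,y)$, and (4.3) implies $\alpha(k)<0$ and $\beta(k)<0$. Since $\alpha(x)=\beta(y)=0$, concavity gives

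$$\{\alpha\ge0\}=[x,s_1],\qquad\{\beta\ge0\}=[s_2,y],\qquad s_1<k<s_2 .$$

By (4.3), the interval $h([x,s_1])$ does not meet $[x,s_2)$. It contains $h(x)>x$, so it lies in $[s_2,1]$. Likewise $h([s_2,y])$ does not meet $(s_1,y]$ and contains $h(y)<y$, so it lies in $[0,s_1]$. Thus $(s_1,s_2)$ is a reversal, and Lemma 1(i) applies. ■

### 4.2 The Turnpike Property

**Theorem 1** *Let $\tilde w$ be more concave than $w$.*

*(i) If all optimal consumption paths from positive stocks converge under $w$, the same is true under $\tilde w$.*

*(ii) Assume (A.4). If Condition TP holds under $w$, then it holds under $\tilde w$, with the same turnpike.*

**Proof.** Part (i) restates Proposition 1.

For (ii), let $k$ be the turnpike under $w$. Then $h$ has no period-two cycle, and $k$ is its only positive fixed point. Also $h(x)>x$ on $(0,k)$. Otherwise $h(x)<x$ throughout $(0,k)$, and trajectories starting there would tend to $0$.

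By Proposition 1 and Lemma 5, $\tilde h$ has the same three properties. By Lemma 1(iii), each trajectory of $\tilde h$ converges, necessarily to $k$ or to $0$. Since $\tilde h(x)>x$ on $(0,k)$, a trajectory from a positive stock can tend to $0$ only if, for some $x>0$, the path $\xi=(x,0,0,\dots)$ is optimal for $\tilde w$.

Suppose this is so. Then $\tilde w(0)$ and $w(0)$ are finite. Let $\xi'$ be optimal for $w$ from $x$, and consider the path $\xi''=x\xi'+(1-x)\xi$. Its stocks never exceed $x$, so its consumption lies in $[0,v(x,0)]$. Consumption along $\xi$ takes only the two end-point values of this interval.

Use the chord of $\phi$ between $w(0)$ and $w(v(x,0))$, as in Step 1 above. It shows that $\xi$ is at least as good as $\xi''$ under $w$. By concavity, $\xi$ is then at least as good as $\xi'$. Hence $h(x)=h(0)=0$, contrary to Condition TP. ■

## 5 A Bound on the Size of Fluctuations

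### 5.1 The Basic Inequality

On a non-convergent path, the extremes of consumption need not occur at the transitions that produce the extreme stocks. We therefore need an inequality that controls two things at once: the ratio of marginal utilities at those transitions, and the room left for utility to vary beyond them.

**Proposition 2** *Let $w$ be strictly concave. In the situation of Lemma 2, put*

$$R=\frac{w'(c(y))}{w'(c(z))},\qquad E=\frac{(1+\delta)\,[V(b)-V(a)]}{w(c(z))-w(c(y))}.$$

*Then $R>1$, $E\ge1$, and*

$$R+E\le1+1/\delta. \tag{5.1}$$

**Proof.** Strict concavity gives $R>1$. By (3.2), $(p-q)(A-\delta B)>0$, and so $A>\delta B$. By (2.1),

$$E-1=\frac{[V(y)-V(a)]+[V(b)-V(z)]}{w(c(z))-w(c(y))}.$$

The numerator lies between $0$ and $p(B-A)$. The denominator is at least $w'(c(z))\Delta$. Using (3.2), and then $A\ge\delta^2B$,

$$R+E-1\le\frac{pA+\delta qB+p(B-A)}{qA+\delta pB}\le\frac{(p+\delta q)B}{\delta^2qB+\delta pB}=\frac1\delta .\qquad■$$

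### 5.2 The Bound

To pass from levels of utility to marginal utilities, we use the following condition. It does not involve the technology.

**Condition C:** $w$ is $C^3$ on $(0,\infty)$ with $w''<0$, and there is $\tau>0$ such that

$$\left|\frac{w'w'''}{(w'')^2}-2\right|\le\tau\quad\text{and}\quad\delta^{-\tau}\le1+\tau\delta .$$

For any given $\tau$, the second inequality holds when $\delta$ is close enough to $1$. It implies $\log(1/\delta)\le\delta$, and hence $\delta>1/2$.

**Theorem 2** *Let $w$ be strictly concave.*

*(i) For any $\delta$, the consumption levels $\underline c<\overline c$ of a period-two cycle of $h$ satisfy*

$$w'(\underline c)\le w'(\overline c)/\delta. \tag{5.2}$$

*(ii) Suppose Condition C holds. Along any optimal path from a positive stock, either consumption converges, or (5.2) holds for $\underline c=\liminf c_t$ and $\overline c=\limsup c_t$.*

*(iii) For any $\delta$, and any $0<\underline c<\overline c$ satisfying (5.2) with equality, there is a technology satisfying (A.1) and (A.2) with a period-two cycle whose consumption levels are $\underline c$ and $\overline c$.*

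**Proof.** (i) Apply Proposition 2 with $a=y$ and $b=z$.

(ii) Suppose $\underline c<\overline c$. Then the trajectory of $h$ does not converge. By Lemmas 3 and 1(ii), there are points $a\le y<z\le b$ as in Lemma 2. Here $a$ and $b$ are the extreme limit points, and $\underline c\le c(y)<c(z)\le\overline c$. By (2.1),

$$w(\overline c)\le V(b)-\delta V(a),\qquad w(\underline c)\ge V(a)-\delta V(b).$$

Consequently,

$$w(\overline c)-w(\underline c)\le E\,[w(c(z))-w(c(y))]. \tag{5.3}$$

Use $\ell=-\log w'(c)$ as a coordinate in place of $c$. Then $dw/d\ell=T(\ell)$, where $T=(w')^2/|w''|$. Differentiating again,

$$\frac{d\log T}{d\ell}=\frac{w'w'''}{(w'')^2}-2\in[-\tau,\tau].$$

In this coordinate, $[c(y),c(z)]$ has length $\log R$. The interval $[\underline c,\overline c]$ has length $L=\log[w'(\underline c)/w'(\overline c)]$, which we allow for now to be infinite.

Enlarge the first interval to the second at unit speed, moving one end-point at a time. Let $N(\mu)$ be the integral of $T$ over the interval when its length is $\mu$. If $\ell^*$ is the moving end-point, then $N'(\mu)=T(\ell^*)$ and $T(\ell)\le T(\ell^*)e^{\tau|\ell-\ell^*|}$. Hence

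$$\frac{N'(\mu)}{N(\mu)}\ge\frac{\tau}{e^{\tau\mu}-1}=\frac d{d\mu}\log(1-e^{-\tau\mu}).$$

Integrate this inequality, passing to the limit if $L=\infty$. Writing $K=1/\delta$, and using (5.3) and (5.1), we obtain

$$1-e^{-\tau L}\le E\,(1-R^{-\tau})\le(1+K-R)(1-R^{-\tau})\equiv Q(R).$$

We have $1<R\le K$. On $(1,K]$, the function $Q$ is a product of positive concave functions, so $\log Q$ is concave. By Condition C,

$$Q'(K)=K^{-\tau}(1+\tau\delta-\delta^{-\tau})\ge0 .$$

Thus $Q$ is non-decreasing on $(1,K]$, and $1-e^{-\tau L}\le Q(K)=1-K^{-\tau}$. This gives $L\le\log K$, which is (5.2).

(iii) Take the bread-and-wine economy of Weitzman (Samuelson 1973), with the two goods as perfect complements:

$$\Omega=X^2,\qquad v(x,z)=M\min\{x,1-z\},\qquad M=\underline c+\overline c .$$

Every path satisfies $c_t+c_{t+1}\le M$. Since $w'(\overline c)=\delta w'(\underline c)$, the pair $(\overline c,\underline c)$ maximizes $w(c)+\delta w(c')$ subject to $c+c'\le M$. The path alternating between $\overline c/M$ and $\underline c/M$ delivers this pair in every block of two periods, so it is optimal. No smaller stocks deliver this consumption, so it is a cycle of $h$. ■

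For $w_\eta$, the first expression in Condition C equals $|1/\eta-1|$. When $\eta\ge1/2$ we may take $\tau=1$, and the second inequality becomes $\delta^2+\delta\ge1$. This gives:

**Corollary 1** *Let $w=w_\eta$, with $\eta\ge1/2$ and $\delta\ge(\sqrt5-1)/2$. For every technology satisfying (A.1) and (A.2), every optimal path from a positive stock satisfies*

$$\limsup_{t\to\infty}c_t\le\delta^{-1/\eta}\liminf_{t\to\infty}c_t ,$$

*and the constant cannot be improved. The same conclusion holds for any given $\eta>0$ when $\delta$ is close enough to $1$.*

Thus, in this range, no cycle of longer period and no chaotic path can have a larger long-run consumption ratio than the best period-two cycle.

## 6 A Single Bifurcation Point

We now combine the two main results. By Lemma 5, the following assumption is independent of $w$.

**(A.5)** There is $d$ such that $(\delta d,d)\in\Omega$ and $v(\delta d,d)>0$. The policy has exactly one positive fixed point, $k$. The point $(k,k)$ is interior to $\Omega$, the function $v$ is $C^2$ near it, and $v_1(k,k)>0>v_2(k,k)$.

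**Theorem 3** *Assume (A.1), (A.2), (A.4) and (A.5), and fix any $\delta\in(0,1)$. There is $\eta^*\in[0,\infty)$ such that Condition TP holds for $w_\eta$ when $\eta>\eta^*$, and fails when $0<\eta<\eta^*$.*

**Proof.** Raising $\eta$ makes $w_\eta$ more concave. By Theorem 1, it suffices to verify Condition TP for large $\eta$.

Let $\eta\ge1$. Since $v(0,\cdot)=0$, we have $J=(0,1]$. For small $x>0$, concavity gives

$$v(x+\delta d/2,\,x+d/2)\ge v(\delta d,d)/2>v(x,x).$$

By Lemma 5, $h(x)>x$ for small $x$, and hence on all of $(0,k)$. So no trajectory tends to $0$. By Lemma 1(iii), it remains to exclude period-two cycles.

Choose a square $S=[k-\varepsilon,k+\varepsilon]^2$, interior to $\Omega$, on which $v$ is $C^2$ and positive, with $v_1>0>v_2$. A cycle $x<y$ has a fixed point between its members, so $x<k<y$. If $(x,y)\notin S$, then

$$\frac{v(y,x)}{v(x,y)}\ge\frac{\min\{v(k,k-\varepsilon),\,v(k+\varepsilon,k)\}}{v(k,k)}>1 .$$

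By Theorem 2(i), the left side is at most $\delta^{-1/\eta}$. So this is impossible for large $\eta$.

If $(x,y)\in S$, the Ramsey-Euler equations hold:

$$u_2(x,y)+\delta u_1(y,x)=0=u_2(y,x)+\delta u_1(x,y).$$

Therefore $\Gamma=\delta u_1-u_2=v^{-\eta}(\delta v_1-v_2)$ takes the same value at $(x,y)$ and at $(y,x)$. But for large $\eta$,

$$(\partial_1-\partial_2)\log\Gamma=-\eta\,\frac{v_1-v_2}{v}+(\partial_1-\partial_2)\log(\delta v_1-v_2)<0\quad\text{on }S .$$

Thus $\Gamma$ is strictly monotone on the segment joining the two points, a contradiction. ■

**Remark 1** Second-derivative conditions that exclude cycles, as in the last step, go back to Deneckere and Pelikan (1986). The role of Theorem 2 is to confine every cycle to a neighborhood in which such a condition holds.

## 7 Three Examples

### 7.1 Heavy Discounting

We do not claim that Condition C is the weakest possible. However, some restriction on $\delta$ is needed in Corollary 1. Take $\delta=1/400$, $w(c)=-1/c$, $\Omega=X^2$, and

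$$v(x,z)=\min\Big\{1+50x,\ \ \tfrac32+25x-\tfrac z2,\ \ 26-\tfrac{169}{16}\big(z-\tfrac1{50}\big)\Big\}.$$

The cycle $1\to\frac1{50}\to0\to1$ has consumption levels $26$, $2$ and $1$. Assign to its three stocks the prices $0$, $25/4$ and $50$. At its three transitions, $u$ has the supergradients

$$(0,-1/64),\qquad(25/4,-1/8),\qquad(50,0).$$

Each is of the form $(p_t,-\delta p_{t+1})$, so the cycle is optimal. Its ratio of extreme marginal utilities is $676>1/\delta$.

### 7.2 Smoothing Can Create Chaos

Proposition 1 fails for every period greater than two. We use heavy discounting to prescribe the policy, in the spirit of Boldrin and Montrucchio (1986).

Choose a smooth $h_0:X\to(0,1)$ with $h_0'\le1/2$, which maps $0.2\mapsto0.6\mapsto0.7\mapsto0.1$. Put

$$F(x)=\sqrt{1+x},\qquad G(x)=\left[\frac{F(x)}{F(h_0(x))}\right]^\eta\frac{F'(h_0(x))}{h_0(x)}.$$

The ratio in brackets has a positive derivative on $X$. So we can fix $\eta$ large enough that $G'>0$. On $\Omega=X^2$, let

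$$v(x,z)=F(x)-\delta G(x)z^2/2 .$$

For small $\delta$, this function is strictly concave and satisfies (A.2). Since $v_{12}\le0$, the policy under linear welfare is non-increasing. It therefore has no period greater than two.

Under $w=w_\eta$, the stock $h(x)$ maximizes $[w(v(x,z))-w(F(x))]/\delta+V(z)$ over $z$. As $\delta\to0$, this expression converges uniformly to

$$-F(x)^{-\eta}G(x)z^2/2+w(F(z)).$$

The unique maximizer of the limit is $h_0(x)$, so $h\to h_0$ uniformly. For small $\delta$, therefore,

$$h^3(0.2)<0.2<h(0.2)<h^2(0.2).$$

By the theorem of Li and Yorke (1975), a continuous map of an interval that satisfies these inequalities has cycles of all periods.

### 7.3 Two Capital Goods

Theorems 1 and 2 both fail with two capital goods, at every discount factor. Let $x_1$ and $x_2$ be the stocks of young and old trees, and take

$$\Omega=\{(x,z)\in X^2\times X^2:z_2\le x_1\},\qquad v(x,z)=1+\gamma x_1+x_2-z_1^2/2 .$$

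It is optimal to let all young trees mature. If $n_t$ denotes planting at date $t$, then $c_t=1+\gamma n_{t-1}+n_{t-2}-n_t^2/2$.

Fix $\delta\in(0,1)$ and any $\lambda>1$. Choose $\gamma>0$ so small that

$$n_e\equiv\delta^2+\delta\gamma\lambda<1-\gamma ,$$

and put $n_o=\delta^2+\delta\gamma/\lambda$. Under linear welfare, $n_t=\delta\gamma+\delta^2$ at every date. Every optimal path thus reaches the same stationary stock in two periods.

Now consider planting $n_e$ at even dates and $n_o$ at odd dates, from the initial stock $(n_o,n_e)$. The two consumption levels satisfy

$$c_e-c_o=(n_e-n_o)\Big(1-\gamma-\frac{n_e+n_o}2\Big)>0 .$$

Choose $\eta$ so that $(c_e/c_o)^\eta=\lambda$. Under $w=w_\eta$, the Ramsey-Euler equations

$$w'(c_t)\,n_t=\delta\gamma\,w'(c_{t+1})+\delta^2w'(c_{t+2})$$

then hold at every date. The problem is concave and marginal utilities along the path are bounded, so the path is optimal. A more concave welfare function has destroyed the turnpike property, and the resulting cycle has the arbitrarily large ratio $\lambda$ of marginal utilities.
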